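# Spectrally Normalized Networks Are as Efficient as Boolean Circuits

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bounding the spectral norm of every weight matrix by one turns the margin of a neural network into a certificate of robustness. Such networks are universal approximators, but the usual simulation of a computation by such a network has a margin that decays exponentially with the depth of the computation. We show that this decay can be avoided. Every Boolean circuit of size $S$ is computed by a spectrally normalized network of size $S^{O(1)}$, with a margin that is optimal up to a factor $1-o(1)$. The converse also holds, so the two models are polynomially equivalent.

It follows that every efficiently computable classifier on $[0,1]^n$ has a spectrally normalized counterpart of polynomial size, which certifies radius $r/(32n)$ wherever the classifier is robust at radius $r$. Likewise, every efficiently computable $1$-Lipschitz function has approximations of polynomial size whose product of spectral norms is $O(n)$, whatever the accuracy.

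## 1 Introduction

If a function $g$ is $1$-Lipschitz, then no perturbation of length less than $|g(x)|$ can change the sign of $g(x)$. A standard way to obtain certified classifiers is therefore to make every layer of a network $1$-Lipschitz [ALG19]. The ratio between the product of the spectral norms and the margin also enters margin-based generalization bounds [BFT17].

It was recently shown that the constraint costs nothing when size is unlimited [Gou26, MFS26]. Here we ask what it costs when size matters:

*Can every classifier of polynomial size be replaced by a spectrally normalized network of polynomial size, losing at most a polynomial factor in the margin?*

The obstacle is the reuse of intermediate results. The copying map $t\mapsto(t,t)$ has norm $\sqrt2$, so a direct simulation can lose a constant factor in every layer. Tabulating the classifier takes exponential size. We answer the question positively, and for Boolean inputs we lose almost nothing in the margin.

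**Spectrally Normalized Networks.** We consider functions of the form
$$
g=T_L\circ\sigma\circ T_{L-1}\circ\cdots\circ\sigma\circ T_1:\ \mathbb R^n\to\mathbb R. \tag{1}
$$
The maps $T_l$ are affine. The MaxMin activation $\sigma$ groups the coordinates in pairs and replaces each pair by its maximum and minimum. The network is *spectrally normalized* if the linear part of each $T_l$ has spectral norm at most one. Its *size* is the total number of coordinates in all layers. Its *margin* at a point $x$ with label $f(x)\in\{\pm1\}$ is $f(x)g(x)$. Section 4.3 treats the ReLU activation.

**Boolean Circuits.** A circuit of size $S$ is a sequence of $S$ wires. The first $n$ carry the input bits. Each later wire is a Boolean function of two earlier ones, and one wire is the output, read as a sign. We may add unused wires, so we always assume $S\ge16$. Any polynomial-time classifier has circuits of polynomial size. This includes unconstrained ReLU networks of any depth, with weights and inputs of polynomial bit length.

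**The Equivalence.** A non-constant function on $\{0,1\}^n$ changes sign along some edge of the cube, so no $1$-Lipschitz function computes it with margin above $1/2$. For any circuit of size $S$, we obtain a spectrally normalized network of size $S^{O(1)}$ with margin
$$
\frac12\Big(1-\frac1{\log S}\Big)
$$
on all inputs. More generally, on inputs that tolerate $\rho$ bit flips, we obtain nearly the optimal worst-case margin $\frac12\sqrt{2\rho+1}$ with size $S^{O(\rho+1)}$ (Theorem 3).

For real inputs, the loss is at most linear in the dimension and does not depend on the size or depth of the given classifier (Theorems 8 and 9). We do not claim that this linear factor is optimal. All results concern the existence of networks, not their training.

**Related Work.** Anil, Lucas and Grosse [ALG19] proved universality of GroupSort networks under $\infty$-norm constraints and left the spectral norm case open. That case was settled by Goujon [Gou26] and by Murari, Furuya and Schönlieb [MFS26]. Depth bounds for particular target functions appear in [DB26]. Universality does not bound the size of a network in terms of the computational complexity of its target, and we know of no earlier polynomial bound of this kind.

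Leino [Lei23] raised the issue of the additional capacity needed to certify an already robust decision boundary, and gave evidence that it can be large. Zhang, Jiang, He and Wang [ZJHW22] studied Boolean functions on Lipschitz networks for the $\ell_\infty$ norm, in which copying is free.

Our proof uses the matrix of Hamming distances between the accepted and rejected inputs of a circuit, with a constant subtracted from each entry. Hrubeš [Hru12, Hru20] related its non-negative rank to the Karchmer–Wigderson game [KW90]. He obtained polynomial bounds when $1$ is subtracted and the function has a small *formula*. He also obtained them when a sufficiently small positive number is subtracted and the function has a small *circuit*. Our main technical result is that $1-o(1)$ can be subtracted for circuits too.

We borrow two techniques. Locating the first disagreement between two computations by algebraic fingerprints is familiar from refereed games [FK97]. Reusing an auxiliary vector so often that it can be omitted is the catalyst technique of quantum query algorithms [BY23, BJY24]. We apply it to non-expansive maps in place of unitaries.

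**Notation.** We write $\|\cdot\|$ for the Euclidean norm and $|z|$ for the coordinatewise absolute value. Logarithms are to base two, and all implied constants are absolute. For Boolean vectors, $D(x,y)=\|x-y\|^2$ is the Hamming distance, and $x^{\oplus i}$ is $x$ with bit $i$ flipped. Throughout,
$$
\lambda:=\lceil\log S\rceil\ge4,\qquad \eta:=\lambda^{-2}.
$$

## 2 Folds and Non-Negative Rank

### 2.1 Folds

A *fold* takes the absolute value of some coordinates and leaves the others unchanged. Networks of the form (1) can implement folds at twice the width. To preserve $t$, apply MaxMin to $(t,t)/\sqrt2$ and take the inner product with $(1,1)/\sqrt2$. To obtain $|t|$, apply MaxMin to $(t,-t)/\sqrt2$ and take the inner product with $(1,-1)/\sqrt2$. All these linear maps have norm one.

A fold decreases squared distances by the following amount in each folded coordinate:
$$
(s-t)^2-(|s|-|t|)^2=
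\begin{cases}4|s||t|&\text{if }st<0,\\ 0&\text{otherwise.}\end{cases}\tag{2}
$$
The product on the right is what connects margins to non-negative factorizations.

### 2.2 Inequalities of Small Rank

Let $A,B$ be finite sets. The *non-negative rank* $\operatorname{rk}_+(M)$ of $M:A\times B\to\mathbb R$ is the least $R$ such that
$$
M(x,y)=\sum_{r=1}^R a_r(x)b_r(y)\qquad\text{with all }a_r,b_r\ge0.
$$
It is infinite if $M$ has a negative entry. Products of functions on $A\times B$ are always pointwise.

**Lemma 1.** *Non-negative rank has the following properties.*

*i) It is subadditive under non-negative linear combinations, and submultiplicative under products.*

*ii) It does not increase when $M(x,y)$ is replaced by $M(u(x),v(y))$, for any maps $u,v$.*

*iii) If $M\ge0$ depends on $x$ only through a quantity taking at most $R$ values, then $\operatorname{rk}_+(M)\le R$.*

*Proof.* For i) and ii), add, multiply or substitute into the factorizations. For iii), let the $a_r$ be the indicators of the $R$ values. ∎

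We write
$$
M\preceq M'\qquad\text{if}\qquad \operatorname{rk}_+(M'-M)\le S^{O(1)}.
$$
By Lemma 1, we may add, average or chain $S^{O(1)}$ such relations. We may also multiply a relation by a bounded number of functions that are $\succeq0$. The only longer product occurs in Lemma 6, where we bound its rank explicitly.

## 3 The Equivalence

Let a circuit of size $S$ compute $f:\{0,1\}^n\to\{\pm1\}$, and put $A:=f^{-1}(1)$ and $B:=f^{-1}(-1)$. Let $\delta_t(x,y)\in\{0,1\}$ indicate that wire $t$ has different values on $x$ and $y$. Then $0\preceq\delta_t\preceq1$ and $D=\sum_{i\le n}\delta_i$. The output wire $o$ satisfies $\delta_o=1$ on $A\times B$.

### 3.1 Warm-Up: One Gate at a Time

Proposition 4 below turns a relation $D\succeq4\gamma^2$ on $A\times B$ into a network with margin close to $\gamma$. There is an immediate way to get such a relation, as in [Hru20]. If wire $t$ is computed from wires $i$ and $j$, then Lemma 1 iii) gives
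$$
\delta_t\preceq\delta_i+\delta_j.
$$
Weight this relation by the number of paths from $t$ to the output, and sum over $t$. For a circuit of depth $h$, the result is $D\succeq2^{-h}$.

The exponential loss arises because each differing input is counted once for every path. We will avoid it by concentrating on the *first* wire on which the two computations differ.

### 3.2 From a Network to a Circuit

We begin with the simpler direction.

**Proposition 2.** *Suppose a spectrally normalized network of size $s$ computes $f$ on $\{0,1\}^n$ with margin $\gamma\in(0,1]$. Then $f$ has a circuit of size polynomial in $s$ and $\log(2/\gamma)$.*

*Proof.* Assume $f$ is not constant, so that $|g(0)|\le\sqrt n$. Represent each layer by its deviation from its value at the input $0$. These deviations have norm at most $\sqrt n$, and the affine maps act on them by their linear parts. A MaxMin pair acts by
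$$
(\xi,\xi')\mapsto\big(\max(\xi+\beta,\xi')-\max(\beta,0),\ \min(\xi+\beta,\xi')-\min(\beta,0)\big)
$$
for some constant $\beta$. Since $|\xi-\xi'|\le2\sqrt n$, we may clip $\beta$ to $[-2\sqrt n,2\sqrt n]$ without changing the result.

All numbers are now of magnitude $O(\sqrt n)$. Fixed-point arithmetic with $O(\log(s/\gamma))$ bits evaluates each layer with error at most $\gamma/(2s)$. The exact layers are non-expansive, so the total error is at most the sum of these errors. The sign of the output is therefore correct. ∎

### 3.3 From a Circuit to a Network

Call $x\in\{0,1\}^n$ *$\rho$-robust* if $f$ is constant on the Hamming ball of radius $\rho$ around $x$. Every input is $0$-robust.

**Theorem 3.** *Let $f$ have a circuit of size $S$, and let $\rho\ge0$ be an integer. There is a spectrally normalized network $g$ of size $S^{O(\rho+1)}$ such that every $\rho$-robust input satisfies*
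$$
f(x)g(x)\ \ge\ \Big(1-\frac1{\log S}\Big)\frac{\sqrt{2\rho+1}}2 .
$$

The value $\frac12\sqrt{2\rho+1}$ cannot be exceeded at any size. For majority on $2\rho+1$ bits, the all-zero and all-one inputs are $\rho$-robust, have opposite labels, and are at distance $\sqrt{2\rho+1}$.

*Proof.* We use Propositions 4 and 5 below. Proposition 5 provides functions $p_1,\dots,p_n,\bar p\succeq0$ on $A\times B$ such that
$$
\sum_{i\le n}p_i+\bar p=1,\qquad p_i=p_i\delta_i,\qquad \bar p\preceq2\eta. \tag{3}
$$
Let $A_a$ be the set of $a$-robust points of $A$, and define $B_b$ in the same way. Put $M_d:=D-(1-2\eta)d$. We show by induction that
$$
\operatorname{rk}_+(M_d)\le S^{O(d)}\quad\text{on }A_a\times B_b,\qquad\text{where }d=a+b+1.
$$
For $d=1$, this follows from
$$
M_1=\sum_{i\le n}\delta_i(1-p_i)+(2\eta-\bar p).
$$
Now let $a\ge1$; the case $b\ge1$ is symmetric. Wherever $p_i\neq0$, we have $D(x^{\oplus i},y)=D(x,y)-1$. Hence (3) gives
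$$
M_d(x,y)=\sum_{i\le n}p_i\,M_{d-1}(x^{\oplus i},y)+\bar p\,M_{d-1}(x,y)+(2\eta-\bar p),
$$
with $p_i$ and $\bar p$ evaluated at $(x,y)$. Both $x$ and $x^{\oplus i}$ lie in $A_{a-1}$. By Lemma 1, each induction step multiplies the rank bound by a fixed polynomial in $S$.

Take $d=2\rho+1$. Apply Proposition 4 to the classes $A_\rho$ and $B_\rho$, with values $\pm\frac12\sqrt{(1-2\eta)d}$ and error $\eta/2$. The resulting margin is at least $(1-3\eta)\sqrt d/2$, and $3\eta\le1/\log S$. ∎

**Geometric Intuition.** By (2), a non-negative factorization describes how to contract the data by folding additional coordinates. If these coordinates were available, a single layer would produce the answer and return them unchanged. They could then be reused for many small portions of the input. As the portions shrink, so does the amount of the additional coordinates that is needed, until it can be replaced by zero. The network therefore never has to evaluate the factors of the factorization.

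**Proposition 4 (Factorizations give networks).** *Let $V\subset[0,1]$ be finite, let $X_1,\dots,X_L\subseteq V^n$ be disjoint, and let $c_1,\dots,c_L\in\mathbb R$. Suppose that for all $j<j'$,*
$$
\operatorname{rk}_+\big(\|x-y\|^2-(c_j-c_{j'})^2\big)\le R\qquad\text{on }X_j\times X_{j'}.
$$
*Then for every $\varepsilon\in(0,1]$ there is a spectrally normalized network $g$ with $|g-c_j|\le\varepsilon$ on each $X_j$. Its size is polynomial in $n,L,R,|V|$ and $1/\varepsilon$.*

*Proof.* Let $X$ be the union of the classes, and let $F=c_j$ on $X_j$. We define a map $\ell:X\to\mathbb R^H$ with two kinds of coordinates.

- Consider a nonzero term $a(x)b(y)$ of the factorization on $X_j\times X_{j'}$. It is at most $n$ everywhere, so after rescaling we may assume $a,b\le\sqrt n$. We add a coordinate equal to $a/2$ on $X_j$, to $-b/2$ on $X_{j'}$, and to zero elsewhere.
- Consider a class $X_j$, an index $i$, and values $s<s'$ in $V$. We add a coordinate equal to $\frac{s'-s}2\big(\mathbf 1[x_i=s]-\mathbf 1[x_i=s']\big)$ on $X_j$, and to zero elsewhere.

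Thus $H\le L^2R+Ln|V|^2$ and $\|\ell(x)\|^2\le nH$.

Sum (2) over the coordinates of $\ell(x)$ and $\ell(y)$. For points in different classes, only coordinates of the first kind contribute, and they reproduce the factorization. For points in the same class, only those of the second kind contribute, and they give $\|x-y\|^2$. In both cases,
$$
\|x-y\|^2+\big\||\ell(x)|-|\ell(y)|\big\|^2
=(F(x)-F(y))^2+\|\ell(x)-\ell(y)\|^2 .
$$
So the map $(x,|\ell(x)|)\mapsto(F(x),\ell(x))$ preserves distances, and it extends to an affine isometry between the affine hulls. Precomposing with the orthogonal projection onto the first hull gives an affine map $U:\mathbb R^{n+H}\to\mathbb R^{1+H}$ whose linear part has norm at most one.

Let $G$ be $U$ followed by a fold of the last $H$ coordinates. Then $G$ is non-expansive, and
$$
G\big(x,|\ell(x)|\big)=\big(F(x),|\ell(x)|\big)\qquad\text{for all }x\in X. \tag{4}
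$$
Put $K:=\lceil nH/\varepsilon^2\rceil+1$, and define
$$
z_0:=0,\qquad(o_t,z_t):=G(x,z_{t-1}),\qquad g(x):=\frac1K\sum_{t=1}^Ko_t.
$$
Fix $x\in X$ and write $z^*=|\ell(x)|$. Comparing one step with (4) gives
$$
(o_t-F(x))^2+\|z_t-z^*\|^2\le\|z_{t-1}-z^*\|^2.
$$
Summing over $t$ and using Cauchy–Schwarz, we obtain $|g(x)-F(x)|\le\|z^*\|/\sqrt K\le\varepsilon$.

It remains to realize $g$ with normalized layers. After step $t$, the network holds the vector
$$
\frac1{\sqrt K}\big(o_1,\dots,o_t,\ \underbrace{x,\dots,x}_{K-t},\ z_t\big).
$$
For $t=0$ this is a linear isometric image of $x$. Each step applies $w\mapsto G(\sqrt K\,w)/\sqrt K$ to one input block together with the last block, and leaves the other blocks unchanged. This is an affine map with the same linear part as $U$, followed by a fold. Finally, $g(x)$ is the inner product of the first $K$ coordinates with the unit vector $(1,\dots,1)/\sqrt K$. The size is $O(K(Kn+H))$. ∎

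The next statement is where the dependence on depth disappears. Think of a randomized search for the first differing wire. If one run ends at a gate, then an input of that gate also differs, so an independent second run will almost surely end earlier. But two independent runs cannot each be likely to end before the other. Hence a run rarely ends at a gate. This argument compares only two runs, so it can be carried out with polynomial rank.

**Proposition 5 (Locating a differing input).** *There are functions $p_1,\dots,p_n,\bar p\succeq0$ on $A\times B$ that satisfy (3).*

*Proof.* Apply Lemma 6 below to the two strings of wire values. We obtain functions $p_1,\dots,p_S,p_\infty\succeq0$ that sum to one and satisfy
$$
p_i=p_i\delta_i,\qquad \delta_i\sum_{t>i}p_t\preceq\eta\,\delta_i\qquad\text{for all }i\le S. \tag{5}
$$
Sums over larger indices always include $\infty$. Set $\bar p:=\sum_{t>n}p_t$. Only the relation $\bar p\preceq2\eta$ needs proof.

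We first show that
$$
p_t\sum_{t'\ge t}p_{t'}\preceq\eta\,p_t\qquad\text{for every }t>n. \tag{6}
$$
Suppose wire $t$ is computed from wires $i,j<t$. If $p_t\ne0$, then wire $t$ differs, so wire $i$ or wire $j$ differs. Therefore
$$
p_t=p_t\delta_i+p_t(1-\delta_i)\delta_j.
$$
By (5), we have $\delta_i\sum_{t'\ge t}p_{t'}\preceq\eta\delta_i$, and likewise for $j$. Multiply these two relations by $p_t$ and by $p_t(1-\delta_i)$ respectively, and add them. This gives (6). For $t=\infty$, apply (5) to the output wire to get $p_\infty\preceq\eta$, and multiply by $p_\infty$.

Summing (6) over $t$ yields
$$
\bar p^{\,2}\preceq2\sum_{n<t\le t'}p_tp_{t'}\preceq2\eta\,\bar p.
$$
For $i\le n$, multiplying (5) by $p_i$ gives $p_i\bar p\preceq\eta p_i$. Since $\bar p+\sum_{i\le n}p_i=1$, we conclude that
$$
\bar p=\bar p^{\,2}+\sum_{i\le n}p_i\bar p\ \preceq\ 2\eta\,\bar p+\eta\sum_{i\le n}p_i\ \preceq\ 2\eta. \qquad∎
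$$

It remains to construct the search. A small error probability is not enough: the inequality that bounds the error must itself have small rank.

**Lemma 6 (First difference).** *For $u,v\in\{0,1\}^S$, let $\delta_i:=\mathbf 1[u_i\ne v_i]$. There are functions $p_1,\dots,p_S,p_\infty\succeq0$ of $(u,v)$ that sum to one and satisfy (5).*

*Proof.* Choose a prime $q\in[\lambda^6,2\lambda^6]$, and put
$$
k:=\lceil\sqrt\lambda\rceil,\qquad m:=\Big\lceil\frac{\log S}{\log k}\Big\rceil,\qquad\theta:=\frac{k^2}q.
$$
We have $k,m\le\lambda$ and $m=O(\lambda/\log\lambda)$. Hence
$$
m^2\theta\le\eta,\qquad q^m\le S^{O(1)},\qquad q^k\le S^{O(1)}. \tag{7}
$$

*Selecting among $k$ symbols.* For $a,b\in\mathbb F_q^k$ and $1\le j\le k$, define
$$
\pi_j(a,b):=(1-\theta)\cdot\mathbf 1[a_j\ne b_j]\cdot\Pr_{\beta\in\mathbb F_q}\Big[\sum_{l<j}a_l\beta^{l-1}=\sum_{l<j}b_l\beta^{l-1}\Big].
$$
For fixed $\beta$, the product of the two indicators depends on $a$ only through two field elements. Thus $\operatorname{rk}_+(\pi_j)\le q^3$.

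If $a=b$, all $\pi_j$ vanish. Otherwise, let $j^*$ be the first index where they differ. Then $\pi_j=0$ for $j<j^*$, and $\pi_{j^*}=1-\theta$. For $j>j^*$ we have $\pi_j\le k/q$, because a nonzero polynomial of degree less than $k$ has fewer than $k$ roots. Consequently $\pi_\bot:=1-\sum_j\pi_j$ satisfies
$$
\pi_\bot\ge0,\qquad\text{and}\qquad\pi_\bot\le\theta\ \text{ whenever }a\ne b. \tag{8}
$$

*Fingerprints.* Pad both strings with zeros to length $k^m$, and place them in order at the leaves of a complete $k$-ary tree. The tree has at most $2kS$ nodes, and its leaves have height zero. Fix $\alpha=(\alpha_1,\dots,\alpha_m)\in\mathbb F_q^m$. At a leaf $t$, put $h_t(u):=u_t$. At a node $w$ of height $l$ with children $w_1,\dots,w_k$, put
$$
h_w(u):=\sum_{j=1}^k\alpha_l^{\,j-1}h_{w_j}(u).
$$
Let $a_w,b_w\in\mathbb F_q^k$ list the fingerprints of the children of $w$ for $u$ and for $v$. We abbreviate $\pi_j(a_w,b_w)$ to $\pi_j(w)$, and similarly for $\pi_\bot$. By Lemma 1 iii) and (7),
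$$
\text{every non-negative function of }(a_w,b_w)\text{ is }\succeq0. \tag{9}
$$

*The search.* Send one unit of mass down the tree by setting
$$
W_{\rm root}:=1,\qquad W_{w_j}:=W_w\,\pi_j(w).
$$
Each $W_w$ has non-negative rank at most $q^{3m}$, so $W_w\succeq0$ by (7). For every height $l$, conservation of mass gives
$$
1=\sum_{\operatorname{height}(w)=l}W_w+\sum_{\operatorname{height}(w)>l}W_w\,\pi_\bot(w). \tag{10}
$$
All terms are $\succeq0$. In particular, the sum of $W_w$ over any set of nodes of the same height is $\preceq1$.

For uniformly random $\alpha$, define
$$
p_t:=\mathbb E_\alpha W_t,\qquad p_\infty:=\mathbb E_\alpha\sum_{\operatorname{height}(w)>0}W_w\,\pi_\bot(w).
$$
These averages have $q^m$ terms, so they are $\succeq0$. At a node other than the root, $W_w\ne0$ implies $h_w(u)\ne h_w(v)$. Hence $p_t=p_t\delta_t$, and the padded leaves receive no mass. By (10), the functions $p_1,\dots,p_S,p_\infty$ sum to one.

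*The error at one level.* Fix a leaf $i$, and let $w^l$ be its ancestor of height $l$, with $w^0=i$. Put
$$
N_l:=\mathbf 1\big[h_{w^l}(u)\ne h_{w^l}(v)\big],\qquad Z_l:=\sum_{w\le w^l}W_w.
$$
The sum runs over $w^l$ and the nodes of the same height to its left. Thus $N_0=\delta_i$, $Z_m=1$ and $Z_0=\sum_{t\le i}W_t$. If $w^{l-1}$ is the $j_l$-th child of $w^l$, then
$$
Z_l-Z_{l-1}=\sum_{w<w^l}W_w\,\pi_\bot(w)+W_{w^l}\Big(1-\sum_{j\le j_l}\pi_j(w^l)\Big).
$$
A node $w<w^l$ is not the root, so $W_w\ne0$ implies $a_w\ne b_w$. By (8) and (9),
$$
W_w\,\pi_\bot(w)=W_w\,\mathbf 1[a_w\ne b_w]\,\pi_\bot(w)\preceq\theta W_w.
$$
For the last term, we use
$$
1-\sum_{j\le j_l}\pi_j(w^l)\preceq\theta+1-N_{l-1}.
$$
By (9), it suffices to check this pointwise. It is trivial if $N_{l-1}=0$. If $N_{l-1}=1$, the first differing child has index at most $j_l$, and it receives weight $1-\theta$.

Combining these relations with (10), we obtain
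$$
Z_l-Z_{l-1}\ \preceq\ \theta Z_l+W_{w^l}(1-N_{l-1})\ \preceq\ \theta+1-N_{l-1}. \tag{11}
$$

*Averaging over the fingerprints.* Fix $\alpha_1,\dots,\alpha_{l-1}$, and consider
$$
\mathbb E_{\alpha_l}N_l-N_{l-1}+\theta .
$$
This is a function of $(a_{w^l},b_{w^l})$. It is non-negative: if $N_{l-1}=1$, then $h_{w^l}(u)-h_{w^l}(v)$ is a nonzero polynomial in $\alpha_l$ of degree less than $k$. By (9), the function is $\succeq0$. Averaging over the remaining seeds and chaining over the levels gives
$$
\mathbb E_\alpha N_l\succeq\delta_i-l\theta.
$$
Now average (11) over $\alpha$ and sum over $l$:
$$
\sum_{t>i}p_t=\mathbb E_\alpha[Z_m-Z_0]\ \preceq\ \sum_{l=1}^m(1-\delta_i+l\theta)\ \preceq\ m(1-\delta_i)+\eta.
$$
Multiplication by $\delta_i$ proves (5). ∎

## 4 Implications & Remarks

### 4.1 Certifying an Arbitrary Robust Classifier

We pass to real inputs by rounding to a shifted grid. For a power of two $a\le1$, write $\Gamma_a:=(a\mathbb Z\cap[0,1])^n$. A circuit on $\Gamma_a$ receives the coordinates in binary. Given $f:\Gamma_a\to\{\pm1\}$, call $x\in[0,1]^n$ *stable* if all grid points within $\ell_\infty$-distance $a$ of $x$ have the same label. We assign this label to $x$.

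**Lemma 7.** *Let $f:\Gamma_a\to\{\pm1\}$ have a circuit of size $S$, and let $\nu\le a$ be a power of two. Let $A,B\subseteq\Gamma_\nu$ consist of stable points with labels $+1$ and $-1$ respectively. Then*
$$
\operatorname{rk}_+\Big(\|x-y\|^2-\frac{a^2}{4n}\Big)\le(S/\nu)^{O(1)}\qquad\text{on }A\times B.
$$

*Proof.* In this proof, $\preceq$ allows rank $(S/\nu)^{O(1)}$. By Lemma 1 iii), every non-negative function of a single pair $(x_i,y_i)$ is then $\succeq0$.

Apply Proposition 5 to pairs $z,z'\in\Gamma_a$ with labels $+1$ and $-1$. Let $P_i$ be the sum of the $p_t$ over the bits of coordinate $i$. It vanishes unless $z_i\ne z_i'$, and $P_i\preceq1$. Multiplying by the indicator gives $P_i\preceq\mathbf 1[z_i\ne z_i']$, and hence
$$
\sum_i\mathbf 1[z_i\ne z_i']\succeq1-2\eta\succeq\tfrac12.
$$
For a shift $s\in\{0,\nu,\dots,a-\nu\}$, substitute $z_i=a\lfloor(x_i+s)/a\rfloor$ and $z_i'=a\lfloor(y_i+s)/a\rfloor$. These points have the required labels by stability. The fraction of shifts with $z_i\ne z_i'$ is at most $|x_i-y_i|/a$. Averaging over $s$ therefore gives $\|x-y\|_1\succeq a/2$. Finally,
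$$
\|x-y\|^2-\frac{a^2}{4n}=\sum_i\Big(|x_i-y_i|-\frac a{2n}\Big)^2+\frac an\Big(\|x-y\|_1-\frac a2\Big)\succeq0.\qquad∎
$$

**Theorem 8.** *Let $f:[0,1]^n\to\{\pm1\}$ and $r\in(0,1]$. Let $a$ be the largest power of two not exceeding $r/(2\sqrt n)$, and suppose a circuit of size $S$ computes $f$ on $\Gamma_a$. Then there is a spectrally normalized network $g$ of size $(S/r)^{O(1)}$ such that*
$$
f(x)g(x)\ge\frac r{32n}
$$
*at every $x$ for which $f$ is constant on $\{x'\in[0,1]^n:\|x'-x\|\le r\}$.*

*Proof.* Let $\nu$ be the largest power of two not exceeding $a/(16n)$. Apply Lemma 7 and Proposition 4 to all stable points of $\Gamma_\nu$, with values $\pm a/(4\sqrt n)$ and error $a/(16\sqrt n)$.

Let $x$ be as in the statement, and let $\bar x$ be a nearest point of $\Gamma_\nu$. Since $(a+\nu)\sqrt n\le r$, the point $\bar x$ is stable with label $f(x)$. Also $\|x-\bar x\|\le a/(16\sqrt n)$. As $g$ is $1$-Lipschitz,
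$$
f(x)g(x)\ge\frac a{4\sqrt n}-\frac{2a}{16\sqrt n}=\frac a{8\sqrt n}\ge\frac r{32n}.\qquad∎
$$

The theorem requires no certificate for the robustness of $f$. If $f$ is given by a network, its product of spectral norms may be exponentially large.

### 4.2 Efficient Approximation of Lipschitz Functions

Using many classes in Proposition 4 gives the corresponding result for regression.

**Theorem 9.** *Let $\varphi:[0,1]^n\to[0,1]$ be $1$-Lipschitz, and let $\varepsilon\in(0,1]$. Let $\nu$ be the largest power of two not exceeding $\varepsilon/(1000n^{3/2})$. Suppose a circuit of size $S$ with several output wires evaluates $\varphi$ on $\Gamma_\nu$, in binary, to within $\varepsilon/15$. Then there is a network $g$ of the form (1) and of size $(S/\varepsilon)^{O(1)}$, whose product of spectral norms is at most $170n$, such that $|g-\varphi|\le\varepsilon$ on $[0,1]^n$.*

*Proof.* Fix $s\in\{0,1,2\}$. Consider the $O(1/\varepsilon)$ non-empty classes among
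$$
X_j:=\big\{x\in\Gamma_\nu:\ |\varphi(x)-(j+s/3)\varepsilon|\le\varepsilon/3\big\},\qquad j\in\mathbb Z.
$$
For $j<j'$, the values of $\varphi$ on the two classes are separated by a gap of length at least $\Delta:=(j'-j)\varepsilon/3$. Let $a$ be the largest power of two not exceeding $\Delta/(8\sqrt n)$, so that $\nu\le a\le1$.

Classify the points of $\Gamma_a$ by comparing the computed value of $\varphi$ with the midpoint of the gap. This takes a circuit of size $O(S)$. Both classes are stable, with opposite labels, because $a\sqrt n+\varepsilon/15<\Delta/2$. Moreover,
$$
\frac a{2\sqrt n}\ge\frac{(j'-j)\varepsilon}{96n}.
$$
By Lemma 7, Proposition 4 applies with $c_j=(j+s/3)\varepsilon/(96n)$. Choosing the error $\varepsilon/(576n)$, we get a spectrally normalized $g_s$ such that $|96n\,g_s-\varphi|\le\varepsilon/2$ on all classes for this $s$.

Every point of $\Gamma_\nu$ belongs to a class for at least two values of $s$. Hence
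$$
g:=96n\cdot\operatorname{median}(g_0,g_1,g_2)
$$
is within $\varepsilon/2$ of $\varphi$ on $\Gamma_\nu$. Making three copies of the input has norm $\sqrt3$. The three networks run in parallel, and three MaxMin comparisons give the median. The product of spectral norms is thus at most $96\sqrt3\,n\le170n$. Passing from $\Gamma_\nu$ to $[0,1]^n$ adds an error of at most $(170n+1)\sqrt n\,\nu\le\varepsilon/2$. ∎

### 4.3 ReLU Activations

Proposition 4, and with it Theorems 3 and 8, also holds for spectrally normalized ReLU networks. That such networks can approximate a fold follows from [Gou26]. We need a polynomial rate, which can be seen directly.

On a bounded set, ReLU implements the identity by adding and then subtracting a large bias. It therefore also implements the projection onto a half-plane, which in rotated coordinates is ReLU on one coordinate and the identity on the other.

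Embed $t$ as $(t,0)$, and fix $J\ge3$. For $i=1,\dots,J$, project onto the half-plane of polar angles $[-i\pi/J,\ \pi-i\pi/J]$. A point with $t\ge0$ never moves. A point with $t<0$ turns by $\pi/J$ and shrinks by the factor $\cos(\pi/J)$ in each step. The final first coordinate therefore differs from $|t|$ by at most
$$
|t|\big(1-\cos^J(\pi/J)\big)\le\frac{\pi^2|t|}{2J}.
$$
For inputs in $X$, the vectors folded in Proposition 4 have norm at most $2\sqrt{nH}$. The errors of the $K$ steps add, since all layers are non-expansive. So $J=O(K\sqrt{nH}/\varepsilon)$ gives an additional error of at most $\varepsilon$.

### 4.4 Circuit Size as a Non-Negative Rank

The two directions also characterize circuit size by one fixed matrix from the family studied in [Hru12, Hru20].

**Corollary 10.** *For non-constant $f:\{0,1\}^n\to\{\pm1\}$, each of the following quantities is bounded by a polynomial in $n$ and any one of the others:*

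*i) the circuit size of $f$;*

*ii) the non-negative rank of $D-\frac12$ on $f^{-1}(1)\times f^{-1}(-1)$;*

*iii) the least size of a spectrally normalized network that computes $f$ with margin $\frac14$.*

*Proof.* The case $d=1$ in the proof of Theorem 3 bounds ii) in terms of i). Proposition 4, with values $\pm1/\sqrt8$ and error $1/10$, bounds iii) in terms of ii). Proposition 2 bounds i) in terms of iii). ∎

A superpolynomial lower bound for iii) is therefore equivalent to a superpolynomial circuit lower bound. Proposition 2 and Theorem 3 also show that margins can be amplified. A spectrally normalized network of size $s$ with margin $2^{-s}$ on the cube can be replaced by one of size $s^{O(1)}$ with margin $\frac12-o(1)$.

## 5 Conclusions

On the Boolean cube, spectrally normalized networks with margin close to $1/2$ have the same power as general circuits, up to polynomial size. On real inputs, networks of polynomial size certify the robustness of any efficient classifier to within a factor linear in the dimension.

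Three questions remain. We have not determined the best dependence on $n$ in Theorems 8 and 9. The exponents in our size bounds are large. Finally, the map $U$ in Proposition 4 is defined by exponentially many points, and we have not given an efficient procedure for computing it from the circuit.
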